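\documentclass[fleqn]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\NEXP}{\mathsf{NEXP}}
\newcommand{\NTIME}{\mathsf{NTIME}}
\newcommand{\TT}{{\cal T}}
\newcommand{\EE}{\mathbb{E}}

\title{Computing Graph Ramsey Numbers with\\
  Unboundedly Many Colors is NEXP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  This paper determines the complexity of bounding the Ramsey number
  $R(G_0,\ldots,G_k)$ of a given list of graphs, when the number of
  colors is part of the input. The problem has been known to be NP-hard
  since 1984. We show that:
  (1) deciding whether $R(G_0,\ldots,G_k)>N$, with $N$ in binary, is
  $\NEXP$-complete, even if all the graphs are connected and
  2-degenerate; and
  (2) with no unproven hypothesis, these numbers cannot be computed in
  polynomial time, and neither their upper nor their lower bounds have
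  polynomial size certificates in general.
  The reduction stores a computation in the degree matrix of a coloring.
  It rests on a structure theorem for colorings that are exponentially
  larger than the graphs they avoid. The cases of a fixed number of
  colors and of complete graphs are not covered.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper proves that computing graph Ramsey numbers is intractable
when the number of colors may grow. The number $R(G_0,\ldots,G_k)$ is
the least $N$ such that every coloring of the edges of $K_N$ with colors
$0,\ldots,k$ has, for some $j$, a copy of $G_j$ in color $j$.
Burr~\cite{Burr} proved in 1984 that computing such numbers is NP-hard.
Schaefer~\cite{Schaefer} proved that the variant in which $K_N$ is
replaced by an explicitly given graph is $\Pi_2^p$-complete. Neither
result excludes a polynomial time algorithm without an assumption such
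as $\mathsf{P}\neq\mathsf{NP}$. We show that the question
``$R(G_0,\ldots,G_k)>N$?'', with $N$ in binary, is complete for
nondeterministic exponential time. The graphs are written out in full,
and they are connected and 2-degenerate.

Progress on individual Ramsey numbers comes from reducing the search.
Codish, Frank, Itzhakov and Miller~\cite{CFIM14} propose a general
methodology for this. They abstract a coloring to its \emph{degree
matrix}, which lists the degree of each vertex in each color, they break
symmetries, and they pass what remains to a SAT solver. This led to
$R(4,3,3)=30$~\cite{CFIM16}. It is natural to ask how far such
reductions can go for arbitrary graphs and many colors. Our result gives
an unconditional limit. For some $\epsilon>0$, every method needs time
more than $2^{s^\epsilon}$ on infinitely many inputs of length $s$, and
every checkable proof format needs proofs of such length. The answer
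itself is short, since $R(G_0,\ldots,G_k)\leq(k+1)^{\sum_j|V(G_j)|}$.

Degree matrices are also the medium of our reduction. Place a cluster of
$M$ vertices at each point of $\{0,1\}^k$, and join two clusters in a
color $j$ for which their $j^{th}$ coordinates differ. We forbid a star
$K_{1,m}$ in color 0, and a graph $G_j$ shaped like an odd cycle of
length $L$ in each color $j\geq1$. A cluster can then have more than $m$
vertices only if every one of its vertices has edges of nonzero color
inside it. We design $G_j$ so that these inner degrees spell out a word,
and so that the words of clusters joined in color $j$ must fit together.

We first reduce a nondeterministic exponential time computation to the
problem of partitioning a Boolean cube into permitted subcubes. Then we
show how a cluster represents a permitted subcube. Finally, we prove
that \emph{every} valid coloring on $2^kM$ vertices has enough clusters
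to recover the computation. This last step is the main difficulty. The
graphs have polynomial size, so the regularity lemma is not available.
Moreover, the inner edges enlarge the coloring by a fraction of roughly
$1/m$, where $m$ has to exceed $L$, while deleting vertices to make the
colors bipartite costs a fraction of roughly $1/L$. We replace deletion
by a smoothed random partition whose error is roughly $1/L^2$.

Colorings based on the cube go back to Bondy and Erd\H{o}s~\cite{BE}.
Jenssen and Skokan~\cite{JS} proved them optimal for odd cycles when $k$
is fixed and the cycle is long enough, and Day and Johnson~\cite{DJ}
showed that they are not optimal for a fixed cycle and large $k$. The
idea of obtaining a quadratic error from tensor products of vectors is
due to Janzer and Yip~\cite{JY}, who apply the Lov\'asz theta function
to graphs without short odd cycles. Our colors may contain short odd
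cycles, so we need a version that tolerates them and also yields
structure. The use of one non-bipartite graph to forbid several patterns
inside a part follows the decomposition families of
Simonovits~\cite{Sim}. Other borrowed tools are credited where they
appear. For the complexity of coloring a given graph while avoiding
fixed graphs, see~\cite{HHR}.

Our main contribution is the exact complexity of the problem with
unboundedly many colors. To our knowledge it gives the first
unconditional superpolynomial lower bound on computing Ramsey numbers of
explicitly given graphs. No step of the proof relies on a computer.

\section{Preliminaries}

Graphs are finite and simple, and copies need not be induced. We write
$[n]=\{1,\ldots,n\}$ and $x_+=\max(x,0)$. A graph is
\emph{2-degenerate} if its vertices can be ordered so that each has at
most two earlier neighbors. In an edge coloring of a complete graph,
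$\Gamma_j$ is the graph of color $j$ and $\deg_j(v)$ is the degree of
$v$ in $\Gamma_j$. A $(G_0,\ldots,G_k;N)$ \emph{coloring} is a coloring
of $K_N$ with colors $0,\ldots,k$ in which no $\Gamma_j$ contains $G_j$.
It exists exactly when $R(G_0,\ldots,G_k)>N$.

\begin{definition}[\textbf{the problem \textsc{Ramsey}}]
  The input is a list of graphs $G_0,\ldots,G_k$, given by adjacency
  matrices, and an integer $N$ in binary. The question is whether
  $R(G_0,\ldots,G_k)>N$.
\end{definition}

\begin{theorem}\label{thm:main}
  \textsc{Ramsey} is $\NEXP$-complete under polynomial time many-one
  reductions. This holds even when $G_0$ is a star and $G_1,\ldots,G_k$
  are connected and 2-degenerate.
\end{theorem}

\begin{proof}
  On an input of length $s$ we can guess a coloring and test all
  placements of the graphs in time $2^{O(s^2)}$. The reduction occupies
  Sections~\ref{sec:cubes}--\ref{sec:recover}.
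\end{proof}

The reduction uses the following two known results.

\begin{theorem}[\textbf{Babai, Fortnow and Lund~\cite{BFL}; see
    also~\cite{AB}}]\label{thm:pcp}
  Every language in $\NEXP$ has a randomized polynomial time verifier
  that reads, nonadaptively, polynomially many bits of an exponentially
  long proof. For an input in the language, some proof is always
  accepted. For any other input, every proof is accepted with
  probability at most $1/2$.
\end{theorem}

\begin{theorem}[\textbf{Bene\v{s}~\cite{Benes}}]\label{thm:benes}
  Let $(i_1,\ldots,i_{2\nu-1})=(1,2,\ldots,\nu,\ldots,2,1)$. Every
  permutation of $\{0,1\}^\nu$ is a composition of $2\nu-1$ maps, where
  map $l$ flips $x_{i_l}$ or leaves it unchanged according to a Boolean
  function of the other coordinates.
\end{theorem}

From now on we fix a language in $\NEXP$ and an input. The input is
\emph{positive} if it is in the language and \emph{negative} otherwise.
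``Polynomial'' refers to its length.

\section{Encoding Computations with Subcubes}\label{sec:cubes}

We proceed in three steps. In the first step we pass to a game with
partial information, in the style of Peterson and Reif~\cite{PR}.

\begin{definition}[\textbf{game, strategy}]
  A game is a circuit $\Phi(x,y)$, with $x\in\{0,1\}^\nu$ and
  $y\in\{0,1\}^t$, together with sets $S_1,\ldots,S_t\subseteq[\nu]$. A
  strategy is a map $x\mapsto y(x)$ in which $y_i(x)$ depends only on
  the coordinates in $S_i$. It fails at $x$ if $\Phi(x,y(x))$ is false.
\end{definition}

\begin{lemma}\label{lem:game}
  In polynomial time we can construct a game and a number
  $\varepsilon$, with $1/\varepsilon$ a polynomially bounded integer,
  such that for a positive input some strategy never fails, and for a
  negative input every strategy fails at a fraction at least
  $\varepsilon$ of the points.
\end{lemma}

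\begin{proof}
  We combine routing, as in~\cite{PS}, with the sortedness test
  of~\cite{Spot}. Let the verifier of Theorem~\ref{thm:pcp} make $p$
  queries, where $p$ is a power of two. Put $x=(r,c)$, with $r$ its
  random string and $c\in[p]$. A \emph{packet} is an address in the
  proof together with a bit. Write $P\preceq P'$ if $P=P'$ or $P$ has a
  smaller address than $P'$. The string $y$ has the following parts, and
  $\Phi$ makes the following checks.
  \begin{enumerate}
  \item Answers to the $p$ queries, depending only on $r$. The verifier
    must accept them. Let $P_0(x)$ consist of the address of query $c$
    and its answer.
  \item For each $l\in[2\nu-1]$, packets $Z_0,Z_1$ and a bit $e$, all
    independent of $x_{i_l}$. We check that $Z_{x_{i_l}}=P_{l-1}(x)$ and
    define $P_l(x)=Z_{x_{i_l}\oplus e}$.
  \item For each $i\in[\nu]$, a packet $V_i$ depending only on
    $x_1,\ldots,x_{i-1}$. We check that $P_{2\nu-1}(x)\preceq V_i$ if
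    $x_i=0$, and that $V_i\preceq P_{2\nu-1}(x)$ if $x_i=1$.
  \end{enumerate}
  For a positive input, answer from a correct proof and use
  Theorem~\ref{thm:benes} to sort the packets by address along the
  lexicographic order. Take for $V_i$ the final packet at
  $x_1\cdots x_{i-1}10\cdots0$. All checks pass.

  Now let a strategy fail at a fraction $f$ of the points. The bits $e$
  define $2\nu-1$ permutations, which move each $x$ along a trajectory
  of $2\nu$ points. For all but a fraction $2\nu f$ of the points $x$,
  the trajectory meets no failure. The packet $P_0(x)$ then arrives
  unchanged and passes check~3. Two such packets are comparable under
  $\preceq$, through $V_i$ for the first coordinate $i$ at which their
  destinations differ. So they all agree with one proof, and this proof
  is accepted with probability at least $1-2\nu pf$. We take
  $\varepsilon=1/(4\nu p)$.
\end{proof}

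In the second step we express the dependencies $S_i$ by disjointness. A
subcube of $\{0,1\}^n$ is written as a word in $\{0,1,2\}^n$. The letter
0 fixes a coordinate to 0, the letter 2 fixes it to 1, and the letter 1
leaves it free.

\begin{lemma}\label{lem:cubes}
  In polynomial time we can construct a circuit recognizing a set $\TT$
  of subcubes of $\{0,1\}^n$ and a number $\gamma$, with $1/\gamma$ a
  polynomially bounded integer, with the following properties. For a
  positive input, $\{0,1\}^n$ has a partition into members of $\TT$. For
  a negative input, pairwise disjoint members of $\TT$ cover a fraction
  at most $1-\gamma$ of $\{0,1\}^n$.
\end{lemma}

\begin{proof}
  Pad the game so that $t\geq2$ is a power of two. A point of the cube
  is a triple $(c,x,z)$, where $c\in[t]$, $x\in\{0,1\}^\nu$, and $z$
  consists of blocks $z_{i,b}$ of $\log_2(4t)$ bits, for $i\in[t]$ and
  $b\in\{0,1\}$. The members of $\TT$ are of three kinds.
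  \begin{itemize}
  \item[A.] For some $i$ and $b$: fix $c=i$, fix the bits of $x$ in
    $S_i$ arbitrarily, and fix $z_{i,b}=0$.
  \item[B.] A single point with $z_{i,b}=0$ for some $b$ and some
    $i\neq c$.
  \item[C.] For some $(x,y)$ satisfying $\Phi$: fix $x$, and fix each
    block $z_{i,y_i}$ to a nonzero value.
  \end{itemize}
  Given a strategy that never fails, take all subcubes of kind A with
  $b=y_i(x)$ and all of kind C with $y=y(x)$. They are disjoint, and
  every remaining point is of kind B.

  Conversely, take disjoint members of $\TT$. Let $Y_i(x)$ be the set of
  bits $b$ for which they include the subcube of kind A given by $i$,
  $b$ and the bits of $x$ in $S_i$. Define a strategy by
  $y_i(x)=\min Y_i(x)$, with value 0 if the set is empty. Suppose that
  $z$ has no zero block, and let $z^{i,b}$ be $z$ with block $(i,b)$ set
  to zero. We claim that if $(1,x,z)$ and all the points $(i,x,z^{i,b})$
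  are covered, then the strategy does not fail at $x$.

  The point $(1,x,z)$ lies in a member $C$ of kind C, given by some $y$.
  The member covering $(i,x,z^{i,y_i})$ is not of kind B. If it were of
  kind C, it would leave $c$ and block $(i,y_i)$ free, so it would
  differ from $C$ and contain $(1,x,z)$. Hence it is of kind A, and
  $y_i\in Y_i(x)$. Also $1-y_i\notin Y_i(x)$, since $C$ contains
  $(i,x,z^{i,1-y_i})$. So $y(x)=y$, which proves the claim.

  At least half of the strings $z$ have no zero block, and each point
  occurs in the claim for at most $4t$ pairs $(x,z)$. As $c$ has $t$
  values, for a negative input the uncovered fraction is at least
  $\gamma=\varepsilon/(8t^2)$.
\end{proof}

In the third step we describe $\TT$ by short inequalities.

\begin{lemma}\label{lem:system}
  In polynomial time we can construct variables
  $a_j\in\{0,\ldots,q_j\}$, for $j\in[k_0]$, with $q_j\leq2$;
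  inequalities $\sum_{j\in I_r}a_j\geq c_r$, for $r\in[\rho]$, with
  $|I_r|=3$ and $c_r\in\{0,1,2\}$; and an integer
  $0\leq\beta\leq\sum_jq_j$, such that:
  (a) every solution has $\sum_ja_j\geq\beta$, and we call it
  \emph{tight} in case of equality;
  (b) $q_1=\cdots=q_n=2$, and the prefixes $(a_1,\ldots,a_n)$ of the
  tight solutions are exactly the words in $\TT$;
  (c) each variable occurs in at least one and at most $\rho/3$
  inequalities; and
  (d) $c_1=0$, and $q_j=0$ for $j\in I_1$.
\end{lemma}

\begin{proof}
  Write each of $a_1,\ldots,a_n$ as a sum of two Boolean variables, and
  express the circuit for $\TT$ by clauses of length at most three, with
  one variable per gate. This gives inequalities in at most three
  variables with coefficients $\pm1$. Give each variable $a$, of range
  $\{0,\ldots,q\}$, a partner $\bar a$ of the same range. Add
  $a+\bar a\geq q$, and replace each term $-a$ by $\bar a-q$. Let
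  $\beta$ be the sum of $q$ over the partner pairs. A solution is tight
  exactly when $\bar a=q-a$ throughout, which gives (a) and (b). Pad
  short inequalities with new variables of range $\{0\}$. Finally,
  triple the number of inequalities by adding trivial ones on further
  such variables, and list one of these first.
\end{proof}

\section{Encoding Subcubes with Degree Matrices}\label{sec:degrees}

We now arrange that large minimum degree in the nonzero colors forces a
tight solution. There are $k=k_0+\rho$ nonzero colors, one for each
variable and one for each inequality. Put $q_{k_0+r}=0$, extend
solutions by zeros, and let $J_r=I_r\cup\{k_0+r\}$. Each color has a
high and a low degree. A vertex that is high in exactly the colors of
$J_r$ will test inequality $r$.

We need polynomially bounded positive integers $\tau_j$ and $\tau$ such
that
\begin{equation}\label{eq:weights}
  \mbox{a set $J\subseteq[k]$ containing $k_0+r$ has }
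  \textstyle\sum_{j\in J}\tau_j=\tau\mbox{ if and only if }J=J_r.
\end{equation}
Let $w_j=j+4k^2j^2+16k^4j^3$. A sum of three of these numbers determines
the first three power sums of the indices, and hence the indices. Put
$B=10w_k$, $\tau=7B$, $\tau_j=B+w_j$ for $j\leq k_0$, and
$\tau_{k_0+r}=\tau-\sum_{j\in I_r}\tau_j\in[3.7B,4B)$. A set of weight
$\tau$ containing $k_0+r$ has no other element above $k_0$, and it has
exactly three elements in $[k_0]$. This proves~(\ref{eq:weights}).

Let $\varphi_j\in[1/\rho,1/3]$ be the fraction of the sets $J_r$ that
contain $j$, and put
\begin{gather*}
  u=4(k+6)/\gamma,\qquad U=20ku,\qquad \Lambda=140\rho^2kU,\\
  \ell_j=\frac{\varphi_j\Lambda\tau_j}{1-2\varphi_j},\qquad
  h_j=\ell_j+\Lambda\tau_j,\qquad
  \Delta^*=\sum_j\ell_j+\Lambda\tau .
\end{gather*}
Thus $\ell_j/(h_j+\ell_j)=\varphi_j$ and
$\Delta^*=\sum_j(\ell_j+\varphi_j\Lambda\tau_j)$. For $0\leq a\leq q_j$
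define the integers
\[
  \ell_j(a)=\lceil\ell_j\rceil+(2-a)u,\qquad
  h_j(a)=\lfloor h_j\rfloor-
  \begin{cases}
    (2-a)U & \mbox{if } j\leq k_0,\\
    U/2    & \mbox{if } j=k_0+1,\\
    c_rU   & \mbox{if } j=k_0+r,\ r\geq2.
  \end{cases}
\]
Raising $a$ raises the high degree and lowers the low degree. Every
$h_j(a)$ exceeds every $\ell_j(b)$ by more than 2. Let
$D=1+\max_{j,a}h_j(a)$. For vectors $a,b$ with entries in the ranges
$\{0,\ldots,q_j\}$, put
\[
  d_r(a,b)=\sum_{j\in J_r}h_j(a_j)+\sum_{j\notin J_r}\ell_j(b_j),
  \qquad \Delta=d_1(0,0)-u\beta-4 .
\]
Up to an error of at most $3ku$, $d_1(a,b)$ equals $\Delta^*-6U-U/2$,
and for $r\geq2$, $d_r(a,b)$ equals
$\Delta^*-6U+U(\sum_{j\in I_r}a_j-c_r)$. Some $b$ has
$\sum_jb_j=\beta$, so $\Delta+4$ is a value of $d_1$. Hence
$\Delta-u/2\geq\Delta^*-7U>0$, and
\begin{align}
  d_1(a,b)&=\Delta+4-u\big(\textstyle\sum_jb_j-\beta\big),
     \label{eq:cap}\\
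  d_r(a,b)&\geq\Delta+4
     &&\mbox{if $a$ satisfies inequality $r\geq2$,}\label{eq:sat}\\
  d_r(a,b)&\leq\Delta+4-4ku
     &&\mbox{if $a$ violates inequality $r\geq2$.}\label{eq:unsat}
\end{align}

\begin{definition}[\textbf{types and patterns}]
  Fix $j\in[k]$ and let $0\leq a\leq q_j$. A graph has \emph{type} $a$
  if it has no $C_4$, its degrees are at most $h_j(a)$, and every edge
  has an end of degree at most $\ell_j(a)$. Let $X_a$ be the star with
  $h_j(a)+1$ leaves, and let $Y_a$ be an edge with $\ell_j(a)$ leaves
  attached to each end. The \emph{single patterns} of color $j$ are
  $C_4$, $X_{q_j}$, $Y_0$, and the disjoint unions $X_a\cup Y_{a+1}$ for
  $a<q_j$. A color $j\leq n$ also has the \emph{double patterns}
  $(X_0,X_1)$ and $(Y_1,Y_2)$.
\end{definition}

A graph of type $a$ contains $X_b$ only if $b<a$, and $Y_b$ only if
$b>a$. So it contains no single pattern. Likewise, graphs of types $a$
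and $2-a$ cannot contain, respectively, the two members of a double
pattern.

\begin{lemma}\label{lem:realize}
  Let $a$ be a tight solution, and let $M\geq(kD)^6$ be a multiple of
  $\rho$. Then $K_M$ has a coloring in which $\Gamma_j$ has type $a_j$
  for each $j\in[k]$, and every vertex has at least $\Delta$ edges of
  nonzero color.
\end{lemma}

\begin{proof}
  Split the vertices into $\rho$ equal groups and treat the colors in
  turn. For color $j$ let $h=h_j(a_j)$ and $\ell=\ell_j(a_j)$. Since
  $\ell/(h+\ell)\geq\varphi_j$, some set $S$ of size
  $\lceil M\ell/(h+\ell)\rceil$ contains every group $r$ with
  $j\in J_r$. We have $0\leq|S|h-(M-|S|)\ell<h+\ell\leq|S|$. So there is
  a bipartite multigraph between $S$ and its complement with degrees $h$
  or $h-1$ on $S$ and $\ell$ elsewhere.

  The union of this multigraph with the earlier colors has degrees below
  $kD$. For each edge $xy$ of the multigraph there is therefore another
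  one, $x'y'$, at distance at least 4 from it in the union. With
  $x,x'\in S$, we may replace these edges by $xy'$ and $x'y$. This
  preserves the degrees, and the new edges are parallel to no edge of
  the union. Use such switches first to remove all parallel edges, and
  then to remove all 4-cycles of color $j$. Once the graph is simple a
  switch creates no 4-cycle, so the process ends with a graph of type
  $a_j$.

  Give all remaining edges color 0. A vertex of group $r$ has at least
  $d_r(a,a)-4\geq\Delta$ edges of nonzero color, by~(\ref{eq:cap})
  and~(\ref{eq:sat}).
\end{proof}

The converse reads a tight solution from the degrees.

\begin{lemma}\label{lem:decode}
  Color the complete graph on a set $Q$ with $|Q|>4\rho kD^2$. Suppose
  that no color $j\in[k]$ contains one of its single patterns, and that
  every vertex has at least $\Delta-u/2$ edges of nonzero color. Then
  some vertex has at most $\Delta+k+4$ such edges. Moreover, there is a
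  tight solution $a$ such that each $\Gamma_j$ contains $X_i$ for
  $0\leq i<a_j$ and $Y_i$ for $a_j<i\leq q_j$.
\end{lemma}

\begin{proof}
  All degrees in $\Gamma_j$ are at most $h_j(q_j)<D$. Let $a_j$ be least
  such that at most $2D^2$ vertices have $\deg_j>h_j(a_j)$. Let
  $b_j\leq q_j$ be greatest such that $\Gamma_j$ has no $Y_{b_j}$. We
  have $a_j\leq b_j$. Indeed, if $b_j<q_j$, fix a copy of $Y_{b_j+1}$.
  The center of any $X_{b_j}$ is in this copy or adjacent to it, which
  leaves at most $2D^2$ possible centers.

  Call $v$ \emph{$j$-high} if $\deg_j(v)>\ell_j(b_j)+1$. Two $j$-high
  vertices are not adjacent in $\Gamma_j$: they have at most one common
  neighbor, so they would give a $Y_{b_j}$. Put $z=7U$. Let
  $e_j(v)=h_j+z-\deg_j(v)$ if $v$ is $j$-high, and
  $e_j(v)=\ell_j+z-\deg_j(v)$ otherwise. These numbers are nonnegative.
  Let $e_j$ be their mean, $y_j$ the fraction of $j$-high vertices, and
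  $\bar d_j$ the mean of $\deg_j$. The degree sum of the $j$-high
  vertices is at most that of the others, so
  $(y_j-\varphi_j)(h_j+\ell_j)\leq z+e_j$. Since
  $\Lambda\tau_j=(1-2\varphi_j)(h_j+\ell_j)$, we obtain
  \[
    \bar d_j-\ell_j-\varphi_j\Lambda\tau_j
      = z+(y_j-\varphi_j)\Lambda\tau_j-e_j\leq 2z-2e_j/\rho .
  \]
  Every vertex has $d(v):=\sum_{j\in[k]}\deg_j(v)\geq\Delta^*-z$, so the
  left sides sum to at least $-z$. It follows that
  $\sum_je_j\leq2\rho kz$, that $y_j\geq\varphi_j-2kz/\Lambda\geq0.9/\rho$,
  and that the nonnegative quantity $d(v)-\Delta^*+z$ has mean at most
  $(2k+1)z$.

  Let $\tau(v)$ be the sum of $\tau_j$ over the colors in which $v$ is
  high. Then
  \[
    \Lambda(\tau(v)-\tau)=d(v)-\Delta^*-kz+\textstyle\sum_je_j(v).
  \]
  So $|\tau(v)-\tau|$ has mean at most $7\rho kz/\Lambda=0.35/\rho$. Fix
  $r$. At least $|Q|/(2\rho)>2kD^2$ vertices are $(k_0+r)$-high and have
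  $\tau(v)=\tau$. By~(\ref{eq:weights}) they are high in exactly the
  colors of $J_r$. One of them has $\deg_j(v)\leq h_j(a_j)$ for all $j$,
  and for this vertex
  \[ \Delta-u/2\leq d(v)\leq d_r(a,b)+k . \]
  By~(\ref{eq:unsat}), $a$ is a solution, so
  $\sum_jb_j\geq\sum_ja_j\geq\beta$. Now take $r=1$. As $u/2>k+4$,
  Equation~(\ref{eq:cap}) gives $\sum_jb_j=\beta$ and
  $d(v)\leq\Delta+k+4$. So $a=b$ is tight. The definitions of $a$ and
  $b$ supply the required copies of $X_i$ and $Y_i$.
\end{proof}

\section{Constructing Ramsey Colorings from Partitions}
\label{sec:construct}

Let $C$ be a sufficiently large absolute integer constant, and put
\begin{gather*}
  \lambda=D^C,\quad L=2\lambda^2+1,\quad M=\rho\lambda^3,\quad
  m=M-\Delta,\quad N=2^kM,\\
  g=50D^2L,\quad \delta=10^{-6}k^{-3},\quad
  \alpha=10^{-12}\gamma k^{-5},\quad
  \eta=\frac{8\ln N}{\lfloor L/20\rfloor}.
\end{gather*}
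Each of $k,\rho,\Delta,1/\gamma,1/\delta,1/\alpha$ is at most a power of
$D$ that does not depend on $C$. So we can choose $C$ such that $m$
exceeds each of the finitely many powers of $D$ needed below, and
\begin{equation}\label{eq:scales}
  g\leq m^{0.7},\qquad 12km\eta^2\leq\alpha^2 .
\end{equation}
These two conditions express that $L\ll m\ll L^2$.

\begin{definition}[\textbf{the forbidden graphs}]
  Let $G_0=K_{1,m}$. For $j\in[k]$, form a \emph{base graph} from a
  cycle of length $L$ as follows. For each single pattern of color $j$,
  label one edge of the cycle with it. For each double pattern $(F,F')$,
  label a further edge $xy$ of the cycle with $F$, add a new path
  $xx'y'y$, and label $x'y'$ with $F'$. Label all other edges with
  $K_{1,D}$. The vertices of the base graph are called \emph{hubs}.

  To \emph{tie} a vertex $v$ to a hub $x$, add a new \emph{middle}
  vertex $v'$, then $2D$ new common neighbors of $v$ and $v'$, and $2D$
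  new common neighbors of $v'$ and $x$. The graph $G_j$ arises by
  replacing each base edge $xy$ with a new copy of its label, which is
  bipartite, and tying every vertex of one class to $x$ and every vertex
  of the other class to $y$.
\end{definition}

Each label has at most $4D$ vertices, so $G_j$ has at most $g$ vertices.
It is connected. List first the hubs and middle vertices, then the
labels in 2-degenerate order, and then the added common neighbors. This
\emph{standard order} shows that $G_j$ is 2-degenerate. The instance
$(G_0,\ldots,G_k,N)$ can be written down in polynomial time.

\begin{theorem}\label{thm:complete}
  For a positive input there is a $(G_0,\ldots,G_k;N)$ coloring.
\end{theorem}

\begin{proof}
  Take a partition of $\{0,1\}^n$ into members of $\TT$, and a tight
  solution for each member. For each $x\in\{0,1\}^k$ take a set $Q_x$ of
  $M$ vertices. The \emph{subcube of} $x$ is the member containing
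  $(x_1,\ldots,x_n)$. Color $Q_x$ by Lemma~\ref{lem:realize}, using the
  solution of this subcube. For $x\neq x'$, give all edges between $Q_x$
  and $Q_{x'}$ one color $j$. If the two subcubes differ, let $j$ be a
  coordinate that they fix to different values. Otherwise let $j$ be any
  coordinate with $x_j\neq x'_j$. Degrees in color 0 are at most
  $M-1-\Delta=m-1$, so color 0 avoids $G_0$.

  Fix $j\in[k]$. The sets $Q_x$ whose subcube fixes coordinate $j$ form
  one \emph{piece}. The other sets are grouped into pieces by their
  subcube. No edge of $\Gamma_j$ joins two pieces. Split each piece into
  two sides according to $x_j$. On each side $\Gamma_j$ is a disjoint
  union of graphs of one type, and so has that type. If $j\leq n$, the
  types of the two sides sum to 2.

  A copy of $G_j$ in $\Gamma_j$ lies in one piece. Degrees within a side
  are below $D$, so two vertices with $2D$ common neighbors are on the
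  same side. Every tied vertex is therefore on the side of its hub. As
  $L$ is odd, some edge $xy$ of the base cycle has both hubs on one
  side, and this side contains its label. The label is then neither
  $K_{1,D}$ nor a single pattern, so it is the first member of a double
  pattern $(F,F')$. The edges $xx'$ and $yy'$ have label $K_{1,D}$, so
  $x'$ and $y'$ are on the other side, which contains $F'$. This is
  impossible for types that sum to 2.
\end{proof}

\section{Finding Clusters with Embeddings}\label{sec:embed}

In this section and the next we fix an arbitrary $(G_0,\ldots,G_k;N)$
coloring. Every vertex has at most $m-1$ edges of color 0. The letters
$i$ and $j$ denote nonzero colors.

\begin{definition}[\textbf{pairs}]
  A \emph{$j$-pair} $(A,B)$ consists of two disjoint nonempty vertex
  sets such that any two vertices of either set, distinct or not, have
  at least $g$ common $\Gamma_j$-neighbors in the other set. The graph
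  $H_j$ joins $v$ and $w$ if $v\in A$ and $w\in B$ for some $j$-pair.
\end{definition}

\begin{lemma}\label{lem:pairs}
  Let $X$ and $Y$ be disjoint vertex sets.
  (a) If $|X|,|Y|\leq2m$ and at least $\delta m^2$ edges between them
  have color $j$, then there is a $j$-pair with $A\subseteq X$ and
  $B\subseteq Y$.
  (b) If $|X|,|Y|\geq5g$ and every vertex of $X$ has at least $0.9|Y|$
  $\Gamma_j$-neighbors in $Y$, then $(X,B)$ is a $j$-pair for some
  $B\subseteq Y$. It remains one if we add to $B$ a vertex joined in
  color $j$ to all of $X$.
\end{lemma}

\begin{proof}
  Part (a) is two-sided dependent random choice~\cite{FS,KS}. Work in
  the bipartite graph of color $j$ between $X$ and $Y$, and pad both
  sets with isolated vertices to size $\mu=2m$. The common neighborhood
  of 130 independent random vertices of $Y$ has expected size at least
  $(\delta/4)^{130}\mu$, by convexity. The expected number of 13-tuples
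  in it with fewer than $\mu^{0.9}$ common neighbors is at most
  $\mu^{13}\mu^{-13}=1$. Deleting a vertex from each such tuple gives,
  for some outcome, a set $A$ with $|A|\geq\mu^{0.9}$ and no such tuple.
  Let $B$ be the common neighborhood of 11 independent random vertices
  of $A$. Any two vertices of $A$ have at least $\mu^{0.9}\geq g$ common
  neighbors in $B$. Two vertices of $Y$ with fewer than $g$ common
  neighbors in $A$ both lie in $B$ with probability at most
  $\mu^{-2.2}$. So for some outcome $B$ contains no such pair.

  For (b), let $B$ consist of the vertices of $Y$ with at least $0.6|X|$
  neighbors in $X$. Counting missing edges gives $|B|\geq0.75|Y|$. Two
  vertices of $X$ have at least $0.55|Y|$ common neighbors in $B$. Two
  vertices of $B$, or of the enlarged set, have at least $0.2|X|$ in $X$.
\end{proof}

Apply (a) to a maximum cut. It shows that a set of at most $2m$ vertices
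with no $H_j$-edge has fewer than $2\delta m^2$ edges of color $j$. Any
$2m$ vertices span at least $m^2>2k\delta m^2$ edges of nonzero color.
Hence
\begin{equation}\label{eq:small}
  \mbox{a set with no edge of $H_1\cup\cdots\cup H_k$ has fewer than
    $2m$ vertices.}
\end{equation}

Pairs allow \emph{greedy embedding}. Take a subgraph of the base graph
of $G_j$ with a proper 2-coloring by the names $A$ and $B$. The coloring
extends to the corresponding part of $G_j$, with tied and middle
vertices following their hubs. Suppose that some hubs are already placed
on their sides of a $j$-pair $(A,B)$. Then we can place the rest of this
part in the standard order. Each vertex has at least $g$ possible
images, and fewer than $g$ vertices of $G_j$ have been placed before it.

\begin{lemma}\label{lem:girth}
  The graph $H_j$ has no odd cycle of length at most $L$.
\end{lemma}

\begin{proof}
  Given such a cycle of length $t$, cut the base cycle into $t$ paths of
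  odd length and place their ends on its vertices. Each path, together
  with the paths $xx'y'y$ attached to it, is bipartite with its ends on
  opposite sides. Embed each greedily in the $j$-pair that gives the
  corresponding edge of $H_j$. The result is a copy of $G_j$ in color
  $j$.
\end{proof}

\begin{definition}[\textbf{cores and clusters}]
  A nonempty set $K$ is a \emph{core} if each of its vertices has at
  least $0.9m$ neighbors of color 0 in $K$, and for every $j$ there is a
  $j$-pair $(K,B)$. Fix a maximal family of disjoint cores. If a vertex
  outside the family lies in some core $K^*$, add it to one member of
  the family that meets $K^*$. The enlarged members are the
  \emph{clusters}, and $W$ is the set of vertices in no cluster. Two
  clusters, grown from $K$ and $K'$, are \emph{$j$-adjacent} if there is
  a $j$-pair with $A\subseteq K$ and $B\subseteq K'$.
\end{definition}

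\begin{lemma}\label{lem:clusters}
  (a) Any two clusters are $j$-adjacent for some $j$. If they are
  $j$-adjacent, then $H_j$ has a walk of length 9 from each vertex of
  one to each vertex of the other.
  (b) No cluster contains, in color $j$, a single pattern of color $j$.
  (c) Two $j$-adjacent clusters do not contain, respectively and in
  color $j$, the two members of a double pattern of color $j$.
\end{lemma}

\begin{proof}
  Two cores with a common vertex share at least $0.8m$ of its neighbors
  of color 0. So each vertex $v$ of the cluster grown from $K$ lies in a
  core $K^*$ with $|K^*\cap K|\geq0.8m\geq g$. In particular $H_j$ has a
  walk of length 4 from $v$ to any vertex of $K$.

  (a) An $H_j$-edge inside a core would lie in a triangle of $H_j$. So
  cores have fewer than $2m$ vertices, by Lemma~\ref{lem:girth}
  and~(\ref{eq:small}). Two disjoint cores are joined by at least
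  $0.9m\cdot0.8m$ edges of nonzero color, and Lemma~\ref{lem:pairs}(a)
  applies to the most frequent one. The walk has length $4+1+4$.

  (b) Suppose that the cluster grown from $K$ contains the single
  pattern $F$, the label of the base edge $xy$. Place $F$ on this copy.
  Without $xy$ the base graph is bipartite, with $x$ and $y$ on the same
  side. Embed the corresponding part of $G_j$ greedily in a $j$-pair
  $(K,B)$, with $x,y\in K$. It remains to embed the ties of $F$. For a
  vertex $v$ of $F$, take an unused middle vertex in $K^*\cap K$. It has
  at least $g$ common neighbors with $v$, and at least $g$ with the hub.
  This completes a copy of $G_j$ in color $j$.

  (c) Place the two members on their copies. Without $xy$ and $x'y'$ the
  base graph is bipartite, with $x,y$ on one side and $x',y'$ on the
  other. Embed that part in the $j$-pair between the two cores, and
  complete the ties as in (b).
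\end{proof}

\section{Counting the Vertices in Clusters}\label{sec:count}

So far we have not shown that any cluster exists. The following
structure theorem says that, on average over all $N$ vertices, clusters
reach the intended size $M=m+\Delta$ up to one vertex.

\begin{theorem}\label{thm:structure}
  In every $(G_0,\ldots,G_k;N)$ coloring, the clusters $Q$ satisfy
  \[ \sum_Q|Q|\,(|Q|-m)_+\ \geq\ (\Delta-1)N . \]
\end{theorem}

\begin{proof}
  The proof takes the rest of this section. We define a weight
  $\kappa(v,w)$ on ordered pairs of vertices and estimate its total from
  both sides.
\end{proof}

In the first step we make the colors approximately bipartite. Let $H'_j$
join the ends of every walk of length 9 in $H_j$. It contains $H_j$. Put
$r_0=\lfloor L/20\rfloor$. By Lemma~\ref{lem:girth}, $H'_j$ has no
closed walk of odd length at most $2r_0$.

\begin{lemma}\label{lem:vectors}
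  There are unit vectors $y_j(v)$ with $\|y_j(v)+y_j(w)\|\leq\eta$ for
  every edge $vw$ of $H'_j$.
\end{lemma}

\begin{proof}
  Let $d$ be the distance in $H'_j$ and $\theta=\eta/8=(\ln N)/r_0$.
  Define $Y_v\in\mathbb{R}^N$ by
  $Y_v(z)=(-1)^{d(v,z)}(e^{-\theta d(v,z)}-1/N)$ if $d(v,z)\leq r_0$,
  and $Y_v(z)=0$ otherwise. Let $vw$ be an edge. If $Y_v(z)$ or $Y_w(z)$
  is nonzero, then $d(v,z)$ and $d(w,z)$ differ by exactly one, since
  equality would give a short odd closed walk. Hence
  $|Y_v(z)+Y_w(z)|\leq(e^\theta-1)(|Y_v(z)|+1/N)$ for all $z$. As
  $\|Y_v\|\geq1-1/N\geq N^{-1/2}$, we get
  $\|Y_v+Y_w\|\leq4\theta\|Y_v\|$. The normalized vectors therefore have
  a sum of norm at most $8\theta$.
\end{proof}

Take independent standard Gaussian vectors $\xi_1,\ldots,\xi_k$. Let
$f_j(v)$ be $\langle\xi_j,y_j(v)\rangle/\alpha$, truncated to $[-1,1]$.
Call $v$ \emph{$j$-firm} if $|f_j(v)|=1$ and no $H'_j$-neighbor of $v$
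has the same value. Call it \emph{firm} if it is $j$-firm for all $j$.
By the Gaussian density and tail bounds and by~(\ref{eq:scales}),
\begin{equation}\label{eq:firm}
  \Pr[v\mbox{ is not $j$-firm}]\leq0.8\alpha+2Ne^{-2\alpha^2/\eta^2}
  \leq\alpha .
\end{equation}
The number $\sigma^2=\EE f_j(v)^2\in[1-\alpha,1]$ does not depend on $j$
or $v$. Define
\[
  \kappa_j(v,w)=\frac{\EE(f_j(v)+f_j(w))^2}{4\sigma^2}
    =\frac{1+\sigma^{-2}\EE f_j(v)f_j(w)}{2}\in[0,1],
  \qquad \kappa=\prod_j\kappa_j .
\]
Let $p_j(v,w)$ be the probability that $v$ and $w$ are both $j$-firm
with the same value, and let $p=\prod_jp_j$. Truncation is odd and
1-Lipschitz, so
\begin{equation}\label{eq:kernel}
  \kappa_j\leq\frac{p_j+2\alpha}{1-\alpha}\leq p_j+4\alpha,
  \qquad \kappa_j(v,w)\leq\eta^2/\alpha^2\ \mbox{ if }vw\in H'_j .
\end{equation}

\begin{lemma}\label{lem:rows}
  For every vertex $v$ and every $T\subseteq[k]$,
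  \[
    \sum_w\prod_{j\notin T}(p_j(v,w)+4\alpha)\leq4m\,3^{|T|}
    \quad\mbox{and}\quad
    \sum_w(\kappa(v,w)-p(v,w))_+\leq48k\alpha m .
  \]
\end{lemma}

\begin{proof}
  By~(\ref{eq:firm}), every set has a subset of at least a third of its
  size with no $H_j$-edge. With~(\ref{eq:small}), a set having no
  $H_j$-edge for any $j\notin T$ thus has at most $2m\,3^{|T|}$
  vertices. The sum $\sum_w\prod_{j\notin T}p_j(v,w)$ is the expected
  size of such a set. Expanding the product bounds the first sum by
  $2m\,3^{|T|}(1+12\alpha)^k$. By~(\ref{eq:kernel}), the same expansion
  bounds the second sum by $2m((1+12\alpha)^k-1)$.
\end{proof}

In the second step we bound the total weight from below. For
$x\in\{-1,1\}^k$, let the \emph{class} $K_x$ be the set of firm vertices
$v$ with $(f_1(v),\ldots,f_k(v))=x$. By~(\ref{eq:small}), $|K_x|<2m$.
The probability that $v$ and $w$ lie in a common class is $p(v,w)$.
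Define also
\[
  \psi_x(w)=\prod_j\frac{1+x_jf_j(w)}{2},\qquad
  n_x=\sum_w\psi_x(w),\qquad
  \Psi=\EE\sum_x(n_x-M)^2 .
\]
The numbers $n_x$ have average $M$, and $n_x-|K_x|$ is the sum of
$\psi_x(w)$ over the vertices that are not firm.

\begin{lemma}\label{lem:lower}
  $\sum_{v,w}\kappa(v,w)\geq NM+\Psi$.
\end{lemma}

\begin{proof}
  For $T\subseteq[k]$ put $F_T=\sum_v\prod_{j\in T}f_j(v)$. By
  independence and Parseval's identity,
  \[
    \sum_{v,w}\kappa(v,w)=2^{-k}\sum_T\sigma^{-2|T|}\EE F_T^2
    \geq2^{-k}\sum_T\EE F_T^2=\EE\sum_xn_x^2=NM+\Psi .
  \]
\end{proof}

In the third step we show that vertices outside the clusters force
$\Psi$ to be large. Say that $x'$ is \emph{near} $x$ if they differ in
at most two coordinates. At most $k^2$ points are near $x$.

\begin{lemma}\label{lem:core}
  If $|K_{x'}|\geq0.99m$ for every $x'$ near $x$, then $K_x$ is a core.
\end{lemma}

\begin{proof}
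  Call an edge between firm vertices \emph{stray} if it has a nonzero
  color $i$ and $f_i$ agrees on its ends. There is no $H_i$-edge between
  firm vertices on which $f_i$ agrees. So, by Lemma~\ref{lem:pairs}(a),
  there are fewer than $2k\delta m^2$ stray edges in a class and fewer
  than $k\delta m^2$ between two classes. For a class $K$, let $K^i$ be
  the class with sign $i$ reversed. An edge inside $K$ has color 0 or is
  stray. An edge from $K$ to $K^i$ has color 0, has color $i$, or is
  stray.

  Let $K$ be $K_x$ or one of the classes $K_x^j$. Call a vertex of $K$
  \emph{typical} if it has at most $0.01m$ stray edges to
  $K\cup\bigcup_iK^i$. At most $500k^2\delta m\leq0.01m$ vertices of $K$
  are not typical. A typical vertex has at least $0.98m-1$ neighbors of
  color 0 in $K$, hence at most $0.02m$ elsewhere. So for each $i$ it is
  joined in color $i$ to all but at most $0.03m\leq0.1|K^i|$ vertices of
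  $K^i$.

  Now let $v$ be any vertex of $K_x$. Suppose that $v$ has stray edges
  of one color $i$ to a set $X$ of $5g$ typical vertices of $K$.
  Lemma~\ref{lem:pairs}(b), with $Y=K^i$, gives $H_i$-edges from $v$ to
  $X$, which is impossible. So $v$ has at most $0.01m+5kg\leq0.02m$
  stray edges to each such class $K$. It follows that $v$ has at least
  $0.97m-1$ neighbors of color 0 in $K_x$, and at most $0.03m$
  elsewhere. So $v$ is joined in color $j$ to all but at most $0.05m$
  vertices of $K_x^j$. Lemma~\ref{lem:pairs}(b) now gives a $j$-pair
  $(K_x,B)$ for every $j$.
\end{proof}

Call $K_x$ \emph{exposed} if $n_{x'}<0.995m$ for some $x'$ near $x$. Let
$E$ be the expected number of points $x$ with $K_x$ exposed. Since
$M\geq m$,
\begin{equation}\label{eq:exposed}
  m^2E\leq40000k^2\Psi .
\end{equation}
Call $v$ \emph{unlucky} if it is not firm, or if $v\in K_x$ and
$n_{x'}-|K_{x'}|>0.005m$ for some $x'$ near $x$. Put
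$\zeta=10^5k^3\alpha$.

\begin{lemma}\label{lem:unlucky}
  Each vertex is unlucky with probability at most $\zeta$. In every
  outcome, each vertex of $W$ is unlucky or lies in an exposed class.
  Consequently $|W|\leq4mE$.
\end{lemma}

\begin{proof}
  Fix $v$ and $T\subseteq[k]$ with $|T|\leq2$. When $v$ is firm, let
  $x'$ be its vector of signs reversed on $T$, and put
  $Z=n_{x'}-|K_{x'}|$. Otherwise put $Z=0$. A vertex $w$ contributing to
  $Z$ fails to be $i$-firm for some $i$. For $j\notin T\cup\{i\}$,
  factor $j$ of $\psi_{x'}(w)$, multiplied by the indicator that $v$ is
  $j$-firm, has expectation at most $p_j(v,w)+\alpha$. By independence
  and Lemma~\ref{lem:rows},
  \[
    \EE Z\leq\sum_i\alpha\sum_w\prod_{j\notin T\cup\{i\}}
       (p_j(v,w)+\alpha)\leq108k\alpha m .
  \]
  By Markov's inequality, $v$ is unlucky with probability at most
  $k\alpha+21600k^3\alpha\leq\zeta$. The second statement follows from
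  Lemma~\ref{lem:core}, because every vertex of a core is in a cluster.
  Taking expectations gives $|W|\leq\zeta|W|+2mE$.
\end{proof}

In the fourth step we bound the total weight from above.

\begin{lemma}\label{lem:upper}
  $\sum_{v,w}\kappa(v,w)\leq(m+1)N+\sum_Q|Q|\,(|Q|-m)_++\Psi$.
\end{lemma}

\begin{proof}
  We first mark some ordered pairs. For $v\in W$, mark $(v,v)$ and all
  pairs $(v,w)$ of color 0. For $v$ in a cluster $Q$, mark $(v,w)$ for
  all $w\in Q$. Then mark further pairs $(v,w)$ of color 0, for as long
  as there are any and fewer than $m$ pairs from $v$ are marked. By
  Lemma~\ref{lem:clusters}(b), $v$ has fewer than $kD$ edges of nonzero
  color in $Q$. So at most $kD$ pairs $(v,w)$ of color 0 stay unmarked.
  Since $\kappa\leq1$, the marked pairs have total weight at most
  $mN+\sum_Q|Q|\,(|Q|-m)_+$.

  A pair with ends in different clusters is an edge of some $H'_j$, by
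  Lemma~\ref{lem:clusters}(a). Apply~(\ref{eq:kernel}), and
  Lemma~\ref{lem:rows} with $T=\{j\}$. These pairs have total weight at
  most $N\cdot k\cdot12m\eta^2/\alpha^2\leq N$.

  Call the remaining pairs \emph{residual}. Each has an end in $W$. A
  class contains at most $4k\delta m^2+2mkD\leq5k\delta m^2$ residual
  pairs. If the class is not exposed, each of them has an unlucky end in
  $W$. So the sum of $p$ over the residual pairs is at most
  $5k\delta m^2E+4\zeta m|W|$. By Lemma~\ref{lem:rows}, passing from $p$
  to $\kappa$ adds at most $96k\alpha m|W|\leq2\zeta m|W|$. By
  Lemma~\ref{lem:unlucky} and~(\ref{eq:exposed}), the residual pairs
  have total weight at most
  \[
    (5k\delta+24\zeta)m^2E\leq40000k^2(5k\delta+24\zeta)\Psi\leq\Psi .
  \]
\end{proof}

The term $\Psi$ cancels between Lemmas~\ref{lem:lower}
and~\ref{lem:upper}. Since $M=m+\Delta$, this proves
Theorem~\ref{thm:structure}.

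\section{Recovering Subcubes from Ramsey Colorings}\label{sec:recover}

The following theorem, together with Theorem~\ref{thm:complete},
completes the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:sound}
  For a negative input there is no $(G_0,\ldots,G_k;N)$ coloring.
\end{theorem}

\begin{proof}
  Suppose that there is one. Call a cluster $Q$ \emph{large} if
  $|Q|-m\geq\Delta-u/2$.

  \paragraph{\bf step 1:}
  We attach a subcube to each large cluster $Q$. Every vertex of $Q$ has
  at least $|Q|-m$ edges of nonzero color in $Q$. By
  Lemmas~\ref{lem:clusters}(b) and~\ref{lem:decode}, $|Q|\leq M+k+4$,
  and $Q$ carries a tight solution, whose prefix is a subcube in $\TT$.
  Let two large clusters, with solutions $a$ and $a'$, be $j$-adjacent
  for some $j\leq n$. If $a_j+a'_j\geq3$, then one contains $X_0$ and
  the other $X_1$. If $a_j+a'_j\leq1$, then one contains $Y_1$ and the
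  other $Y_2$. So $a_j+a'_j=2$, by Lemma~\ref{lem:clusters}(c).

  \paragraph{\bf step 2:}
  We bound the number $\Omega$ of large clusters. Choose one vertex in
  each. By~(\ref{eq:firm}) we can fix an outcome in which at least
  $(1-k\alpha)\Omega$ of these vertices are firm. Take
  $\omega\in\{-1,1\}^k$ uniformly at random. \emph{Keep} a large cluster
  if its chosen vertex $v$ is firm and $f_j(v)=\omega_j$ for all
  $j\in[k]$ other than the coordinates fixed by its subcube.

  Two kept clusters are $j$-adjacent for some $j$. Their chosen vertices
  are then adjacent in $H'_j$, so $f_j$ differs on them. Hence one of
  the two subcubes fixes coordinate $j$, and by step~1 the other fixes
  it to the opposite value. So the kept subcubes are disjoint.

  Consider a cluster whose chosen vertex is firm and whose subcube fixes
  $d$ coordinates. It is kept with probability $2^{d-k}$, and its
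  subcube covers a fraction $2^{-d}$ of $\{0,1\}^n$. By
  Lemma~\ref{lem:cubes}, $(1-k\alpha)\Omega2^{-k}\leq1-\gamma$. Since
  $k\alpha\leq\gamma/4$, we get $\Omega\leq(1-3\gamma/4)2^k$.

  \paragraph{\bf step 3:}
  As $k+4\leq\gamma M/4$, the large clusters contain at most
  $(1-\gamma/2)N$ vertices. Therefore
  \begin{align*}
    \sum_Q|Q|\,(|Q|-m)_+
      &\leq(\Delta-u/2)N+(u/2+k+4)(1-\gamma/2)N\\
      &\leq(\Delta-u\gamma/4+k+4)N=(\Delta-2)N .
  \end{align*}
  This contradicts Theorem~\ref{thm:structure}.
\end{proof}

\paragraph{\bf Can the search be avoided?}
The hierarchy theorems turn Theorem~\ref{thm:main} into unconditional
lower bounds. Below, $s$ is the length of the input and the number of
colors is unrestricted. A \emph{proof system} is any sound system whose
proofs can be checked in time polynomial in the lengths of the statement
and the proof.

\begin{corollary}
  There is an $\epsilon>0$ with the following properties. No algorithm
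  computes $R(G_0,\ldots,G_k)$ in time $2^{O(s^\epsilon)}$. In every
  proof system, infinitely many true statements
  $R(G_0,\ldots,G_k)\leq N$ have no proof of length at most
  $2^{s^\epsilon}$. The same holds for the statements
  $R(G_0,\ldots,G_k)>N$.
\end{corollary}

\begin{proof}
  Some language in $\NEXP$ is not in $\NTIME(2^n)$~\cite{SFM}. A second
  language in $\NEXP$ consists of the padded descriptions of
  nondeterministic machines that accept this same string, of length $n$,
  within $4^n$ steps. By diagonalization, its complement is not in
  $\NTIME(2^n)$. By Theorem~\ref{thm:main}, both languages reduce to
  \textsc{Ramsey} with $s=O(n^c)$ for some constant $c$. Put
  $\epsilon=1/(2c)$. Then neither \textsc{Ramsey} nor its complement is
  accepted nondeterministically in time $2^{O(s^\epsilon)}$. A fast
  algorithm would contradict this. So would short proofs of all but
  finitely many true statements of either form, since such proofs can be
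  guessed and checked.
\end{proof}

\section{Conclusion}

We have shown that deciding $R(G_0,\ldots,G_k)>N$ is $\NEXP$-complete
when the number of colors is part of the input and $N$ is in binary.
Abstraction and symmetry breaking can settle particular instances, but
no method solves the general problem in polynomial time or always
produces short certificates. The proof has two main ingredients: an
encoding of subcubes by color degrees, and a structure theorem that
locates clusters in colorings of exponential size.

Our reduction needs polynomially many colors and a specially built graph
for each of them. It says nothing about the complexity of classical
Ramsey numbers, where all the graphs are complete. We leave open whether
the problem remains $\NEXP$-hard for a fixed number of colors, or when
the same graph is forbidden in every color.

\end{document}
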